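# ABOUT AS FAST AS READING THE MODEL: SHAPLEY VARIANCE IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapley variance records how strongly a player's effect depends on which other players are present. For a product-Hamming Gaussian process with $r$ centers and $d$ players, the existing algorithm computes all Shapley variances in $O(r^2d^2)$ operations. We show that $\tilde O(rd/\varepsilon^2)$ operations suffice to obtain every variance within a factor $1\pm\varepsilon$, with high probability. The guarantee holds for all lengthscales and signed coefficients, however severely the terms cancel. For fixed $\varepsilon$ it is optimal up to logarithms, since any algorithm must read $\Omega(rd)$ entries of the centers. The same method takes near-linear time on sparse polynomials and on the leaf paths of tree ensembles. We also lower the cost of exact computation to $O(r^2d\log^2 d)$, and show that a truly subquadratic dependence on $r$ at high precision would give a truly subquadratic algorithm for Orthogonal Vectors.

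## 1 INTRODUCTION

Explanations of a model's predictions are often reported as *Shapley values* (Shapley, 1953; Lundberg & Lee, 2017). The model defines a game $f:2^{[d]}\to\mathbb R$, and player $i$ contributes $\Delta_if(S)=f(S\cup\{i\})-f(S)$ to a coalition $S\subseteq[d]\setminus\{i\}$. Draw $S$ by choosing its size uniformly and then choosing a uniform set of that size. The Shapley value and the *Shapley variance* (Kargin, 2005) are

$$\phi_i(f)=\mathbb E_S[\Delta_if(S)],\qquad \sigma_i^2(f)=\mathbb E_S\big[(\Delta_if(S)-\phi_i(f))^2\big].\tag{1}$$

The recent paper *Better Than Just Average* (Anonymous, 2026) argues for reporting both, and computes the variance exactly for sparse polynomials, tree ensembles, and Gaussian processes (GPs). Its Theorem 3.5 treats the fitted product-Hamming game

$$f(S)=c+\sum_{a=1}^r\alpha_a\prod_{j\in S\triangle T_a}\rho_j,\qquad \rho_j=e^{-1/(d\ell_j)}\in(0,1),\tag{2}$$

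with centers $T_a\subseteq[d]$ and lengthscales $\ell_j$. The cost is $O(r^2d^2)$, **the square of the size of the model**: every pair of centers is processed for every player at $\lceil d/2\rceil$ quadrature nodes.

Sampling coalitions avoids the pairs, but its relative error grows with the kurtosis of $\Delta_if$ (Anonymous, 2026, Lemma B.1). This kurtosis can be exponential in $d$. With one center of size $\lfloor d/2\rfloor$ and all $\rho_j\to0$, the marginal contribution concentrates on one coalition of probability $2^{-\Omega(d)}$.

### 1.1 Our Contributions

Our main result is a **near-linear time algorithm that approximates every Shapley variance to relative error $\varepsilon$** (Theorem 4.5). It is unbiased before median amplification, and its relative variance is bounded by an absolute constant. One algorithm covers all three representations.

| Representation | Anonymous (2026), exact | This paper, exact | This paper, $1\pm\varepsilon$ |
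|---|---|---|---|
| GP with $r$ centers | $O(r^2d^2)$ | $O(r^2d\log^2d)$ | $\tilde O(rd/\varepsilon^2)$ |
| Trees with $L$ leaves and at most $h$ features per path | $O(dL2^h+dr^2)$, where $r\le L2^h$ | $O(L^2h\log^2h)$ | $\tilde O(Lh/\varepsilon^2)$ |
| $r$ Fourier or Möbius terms of degree at most $h$ | $O(dr^2)$ | no gain claimed | $\tilde O(rh/\varepsilon^2)$ |

*Table 1: Operations for the whole variance vector. $\tilde O$ hides powers of logarithms of the input size and the inverse failure probability.*

We also give **two limits on further improvement** for GPs. The factor $rd$ is unconditionally necessary (Theorem C.1). Under the Orthogonal Vectors hypothesis, the exponent of $r$ in the exact algorithm is optimal (Theorem C.2).

### 1.2 Related Work

*Quadrature methods* apply Owen's (1972) integral formula to products, for trees (Wettenstein et al., 2026), product games (Mohammadi et al., 2026), and GP posteriors (Rundel et al., 2026). These papers compute Shapley values or their posterior uncertainty. Anonymous (2026) obtains Shapley variance by applying quadrature to pairs of terms, and is the closest work to ours. Polynomial-time algorithms for another quadratic quantity, the Shapley decomposition of $R^2$ for trees, are described by Jiang et al. (2026).

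*Tensor sketches* estimate the norm of a sum of $r$ products without forming pairs. Bravyi & Gosset (2016) used this idea for sums of stabilizer states. The recursive sketch of Ahle et al. (2020) would take $\tilde O(rd^2/\varepsilon^2)$ time here for one player at one quadrature node. Gaussian tensor-train sketches (Rakhshan & Rabusseau, 2020; Cazeaux et al., 2026; Bujanović et al., 2026) need rank proportional to $d$ for constant relative variance, even on a single product. Our sketch ends in a tensor-train contraction, but its length and rank are $O(\log r)$ for the games in Table 1. All players and nodes together cost $\tilde O(rd/\varepsilon^2)$.

*Product-form estimators* average over every recombination of independently sampled blocks (Kuntz et al., 2022). We use this construction with random blocks and analyze it by hypercontractivity. Our fourth-moment inequality adapts the usual inductive proof of Bonami's lemma (O'Donnell, 2014, Chapter 9), with the logarithm of the number of terms in place of the degree.

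*Quadratic barriers* based on Orthogonal Vectors are known for Hamming closest pair (Alman & Williams, 2015) and high-precision kernel problems (Backurs et al., 2017). Theorem C.2 carries this approach over to the Shapley distribution.

## 2 PRELIMINARIES

Let $z_j(S)=1$ if $j\in S$ and $z_j(S)=-1$ otherwise. We identify a game with its unique multilinear polynomial in $z_1,\dots,z_d$.

**Definition 2.1 (Product Sum).** A product sum with $r$ terms and width $h\ge1$ is a game

$$f=\sum_{a=1}^r\alpha_a\pi_a,\qquad \pi_a=\prod_{j\in P_a}(u_{aj}+v_{aj}z_j),\qquad |P_a|\le h,$$

with real coefficients and nonzero factors. Set $(u_{aj},v_{aj})=(1,0)$ for $j\notin P_a$.

**Definition 2.2 (Types).** A product sum has $k$ types if, for every $j$, the constant $1$ and the factors $u_{aj}+v_{aj}z_j$ fall into at most $k$ classes up to nonzero scalar multiples.

Write $\mathbb E_t$ for expectation when players join independently with probability $t$, and define

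$$\langle g,g'\rangle=\int_0^1\mathbb E_t[gg']\,dt,\qquad \|g\|^2=\langle g,g\rangle.$$

We view $\Delta_if$ as a game that ignores player $i$. The Shapley probability of $S$ equals $\int_0^1t^{|S|}(1-t)^{d-1-|S|}dt$. Hence, with $\pi_a^{-i}$ denoting $\pi_a$ without its $i$th factor,

$$\Delta_if=\sum_{a:\,i\in P_a}2\alpha_av_{ai}\,\pi_a^{-i},\qquad \sigma_i^2(f)=\|\Delta_if-\phi_i(f)\|^2.\tag{3}$$

Like Anonymous (2026), we count operations in exact arithmetic. We also allow comparisons, uniform random integers, and square roots for precomputed constants. Players that occur in no term have variance zero and are discarded, so $d\le rh$. Inside running times, $\log x$ means $\log(2+x)$.

## 3 COMPUTING SHAPLEY VARIANCE

We first record an exact algorithm, which also supplies the means needed in (3). It combines two standard tools, fast polynomial multiplication and reverse-mode differentiation.

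**Lemma 3.1 (Exact Moments; proof in Appendix A).** *For any product sum with $r$ terms and width $h$, a deterministic algorithm computes all Shapley values in $O(rh\log^2h)$ operations and all Shapley variances in $O(r^2h\log^2h)$ operations.*

## 4 ESTIMATING SHAPLEY VARIANCE

To avoid pairs of terms, we build a random linear functional $Z$ with $\mathbb E|Z(g)|^2=\|g\|^2$. Linearity lets us apply it one term at a time. The difficulty is to make it cheap on products while keeping its fourth moment small on their sums.

### 4.1 Circle Representation

We begin by moving the inputs from $\pm1$ to the complex unit circle. With $\mathrm i=\sqrt{-1}$, define

$$g^\theta(s)=g\big(e^{\mathrm i\theta s_1},\dots,e^{\mathrm i\theta s_d}\big),\qquad s\in\{\pm1\}^d.$$

Subscripted norms of functions of $s$ are $L^p$ norms under the uniform distribution. Let $N$ be the least power of two greater than $4h$. For $q=0,\dots,N-1$, use the Clenshaw–Curtis-type nodes and weights

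$$\theta_q=\frac{2\pi q}{N},\qquad w_q=\frac1N\left(1-\sum_{n=1}^h\frac{2\cos(2n\theta_q)}{4n^2-1}\right).\tag{4}$$

**Lemma 4.1 (Circle Representation; proof in Appendix B.1).** *The weights are positive, and every game $g$ of degree at most $h$ satisfies $\|g\|^2=\sum_qw_q\|g^{\theta_q}\|_2^2$.*

A single product may be a spike on coalitions, but on the circle its modulus does not depend on $s$. Sums with few types remain well spread, even after cancellation.

**Lemma 4.2 (Fourth Moment of Product Sums; proof in Appendix B.2).** *If $g$ is a product sum with $R$ terms and $k$ types, then for every $\theta$,*

$$\|g^\theta\|_4^2\le3^{k\ln R}\,\|g^\theta\|_2^2.$$

The ratio is independent of $d$ and of the coefficients. It is still polynomial in $R$, so direct sampling of $s$ would be too slow. The next construction pays only for its logarithm.

### 4.2 Sketch Estimator

Fix an integer $B\ge1$ and set $m=400B$. Draw the following independently and uniformly:

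- a group $\gamma(j)\in[B]$ for each player $j$;
- sign vectors $s^1,\dots,s^m\in\{\pm1\}^d$;
- phases $\xi_b(x,y)\in\{\pm1,\pm\mathrm i\}$ for $b\in[B]$ and $y\in[m]$, where $x\in\{0,\dots,N-1\}$ if $b=1$ and $x\in[m]$ otherwise.

A *path* is a tuple $p=(p_0,\dots,p_B)\in\{0,\dots,N-1\}\times[m]^B$. It selects a quadrature node $p_0$ and one sign vector for each group. Define $s(p)_j=s_j^{\,p_{\gamma(j)}}$ and $\xi(p)=\prod_{b=1}^B\xi_b(p_{b-1},p_b)$. The sketch is

$$Z(g)=m^{-B/2}\sum_p\sqrt{w_{p_0}}\;\xi(p)\;g^{\theta_{p_0}}(s(p)).\tag{5}$$

**Lemma 4.3 (Sketch Moments; proof in Appendix B.3).** *For a game $g$ of degree at most $h$, let $V_q=\max\{\|g^{\theta_q}\|_2^2,\ 3^{-B}\|g^{\theta_q}\|_4^2\}$. Then*

$$\mathbb E|Z(g)|^2=\|g\|^2,\qquad \mathbb E|Z(g)|^4\le3\Big(\sum_qw_qV_q\Big)^2.$$

Although (5) has $Nm^B$ summands, it factors across groups when $g$ is a product. The fast Fourier transform (FFT) shares the work across nodes, and differentiation shares it across players.

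**Lemma 4.4 (Sketch Evaluation; proof in Appendix B.4).** *For a product $\pi$ on a set $P$ of at most $h$ players, $Z(\pi)$ and all the values $Z(\pi^{-i})$, $i\in P$, can be computed in $O(hB(B+\log h)^2)$ operations in total.*

**Algorithm 1** One Sketch of All Shapley Variances

**Require:** A product sum $f$ and an integer $B\ge1$.

1. Compute all $\phi_i(f)$ by Lemma 3.1.
2. Draw $Z$, compute $Z(1)$, and set $W_i\leftarrow-\phi_i(f)Z(1)$ for every $i$.
3. For each term $a$, apply Lemma 4.4 and add $2\alpha_av_{ai}Z(\pi_a^{-i})$ to $W_i$ for every $i\in P_a$.
4. **return** $Y_i=|W_i|^2$ for every $i$.

**Theorem 4.5 (Near-Linear Variance Estimation; proof in Appendix B.5).** *Let $f$ be a product sum with $r$ terms, width $h$, and $k$ types. With $B=\lceil k\ln(r+1)\rceil$, Algorithm 1 uses $O(rhB(B+\log h)^2)$ operations and satisfies*

$$\mathbb E[Y_i]=\sigma_i^2(f),\qquad \operatorname{Var}(Y_i)\le2\sigma_i^4(f)\qquad\text{for every }i.$$

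*For $\varepsilon,\delta\in(0,1)$, a median of means over $O(\varepsilon^{-2}\log(d/\delta))$ independent runs returns estimates such that, with probability at least $1-\delta$,*

$$|\hat\sigma_i^2-\sigma_i^2(f)|\le\varepsilon\,\sigma_i^2(f)\qquad\text{for all }i\in[d].$$

In particular, averaging $n$ runs estimates a nonzero variance vector with normalized mean squared error at most $2/n$, whatever the marginal kurtosis.

Games with many types, such as baseline explanations of Gaussian kernel machines on continuous features, admit a slightly weaker guarantee. Let $M_i=\sum_a\|\alpha_a\Delta_i\pi_a\|$ be the scale of the marginal contribution before cancellation.

**Theorem 4.6 (Arbitrary Product Sums; proof in Appendix B.5).** *For any product sum and $\eta\in(0,1)$, take $B=\lceil\log_3(4/\eta)\rceil$. The operation and repetition bounds of Theorem 4.5 hold with this $B$, and with probability at least $1-\delta$,*

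$$|\hat\sigma_i^2-\sigma_i^2(f)|\le\varepsilon\big(\sigma_i^2(f)+\eta M_i^2\big)\qquad\text{for all }i\in[d].$$

### 4.3 Polynomial, Tree, and Gaussian Process Representations

**Polynomials.** Fourier terms have factors $z_j$, and Möbius terms have factors $(1+z_j)/2$. Either representation has two types, and its width is its degree.

**Trees.** A leaf is a product of factors $(1\pm z_j)/2$. An ensemble with $L$ leaves therefore has $L$ terms and three types. Averaging the game over background inputs multiplies the number of terms by the number of backgrounds and keeps three types.

**Gaussian processes.** The constant in (2) does not affect marginal contributions. The factor of center $a$ at player $j$ is

$$\frac{1+\rho_j}{2}+z_j(T_a)\,\frac{1-\rho_j}{2}\,z_j.$$

It takes two forms as $a$ varies, so there are three types and the width is $d$. Lemma 3.1 and Theorem 4.5 now give Table 1, and in particular:

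**Corollary 4.7 (GP Variance Computation).** *For every game (2), all Shapley variances can be computed exactly in $O(r^2d\log^2d)$ operations. With probability at least $1-\delta$, all can be computed within a factor $1\pm\varepsilon$ in*

$$O\big(rd\,\varepsilon^{-2}\log^3(rd)\log(d/\delta)\big)$$

*operations. The constants do not depend on the centers, coefficients, or lengthscales.*

## 5 APPLICATIONS TO ESTIMATING SHAPLEY VALUES

Let $\Sigma_{\rm odd}$ and $\Sigma_{\rm even}$ be the total Shapley variances of $(f(S)-f(S^c))/2$ and $(f(S)+f(S^c))/2$. With $n$ marginal samples per player, unpaired Monte Carlo has expected squared error $(\Sigma_{\rm odd}+\Sigma_{\rm even})/n$, and paired Monte Carlo has error $2\Sigma_{\rm odd}/n$ (Anonymous, 2026, Lemma 5.1).

Complementation negates each $v_{aj}$, so both components have at most $2r$ terms and $2k$ types. Applying Theorem 4.5 to each gives:

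**Corollary 5.1.** *For every representation in Table 1, both Monte Carlo errors can be approximated within a factor $1\pm\varepsilon$, with high probability, in the time shown in the last column.*

## LIMITATIONS AND FUTURE WORK

The near-linear algorithm is randomized and approximate, and we do not improve the cost of fitting the GP. We do not analyze rounding error or report experiments. The constant in $m=400B$ comes from a short proof and is too large to give a speedup on small surrogates. It remains open whether arbitrary product sums admit a purely relative guarantee in near-linear time, and whether the factor $\varepsilon^{-2}$ can be reduced.

## A EXACT COMPUTATION

We use two standard facts here and in Appendix B.4.

**Products of linear factors.** A balanced tree of FFT multiplications computes the coefficients of a product of $n$ linear polynomials in $O(n\log^2n)$ operations. It neither branches on nor divides by input-dependent quantities.

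**Reverse-mode differentiation** (Baur & Strassen, 1983). If a straight-line program computes a polynomial with $M$ additions and multiplications, a forward and a backward pass compute all its first partial derivatives in $O(M)$ operations.

**Proof of Lemma 3.1.** Consider $I=\int_0^1\prod_{j=1}^n(x_j+y_jt)\,dt$. Expanding the product and integrating each monomial takes $O(n\log^2n)$ operations. Since

$$\frac{\partial I}{\partial x_i}=\int_0^1\prod_{j\ne i}(x_j+y_jt)\,dt,$$

all $n$ integrals that omit one factor have the same total cost.

By (3) and independence under $\mathbb E_t$,

$$\phi_i(f)=\sum_{a:\,i\in P_a}2\alpha_av_{ai}\int_0^1\prod_{j\in P_a\setminus\{i\}}\mathbb E_t[u_{aj}+v_{aj}z_j]\,dt,$$

$$\|\Delta_if\|^2=\sum_{a,b:\,i\in P_a\cap P_b}4\alpha_a\alpha_bv_{ai}v_{bi}\int_0^1\prod_{j\in(P_a\cup P_b)\setminus\{i\}}\mathbb E_t[(u_{aj}+v_{aj}z_j)(u_{bj}+v_{bj}z_j)]\,dt.$$

Every expectation is affine in $t$, because $z_j^2=1$ and $\mathbb E_t[z_j]=2t-1$. Apply the procedure with $n\le2h$, once per term for the means and once per pair for the second moments. Finally, $\sigma_i^2(f)=\|\Delta_if\|^2-\phi_i(f)^2$. □

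## B ESTIMATING SHAPLEY VARIANCE

### B.1 Circle Representation

**Proof of Lemma 4.1.** The weights are positive because $\sum_{n=1}^h2/(4n^2-1)=1-1/(2h+1)<1$.

Expand $g=\sum_TG(T)\prod_{j\in T}z_j$ and set $t=(1+\cos\theta)/2$. In the $(T,T')$ term of $|g^\theta|^2$, a player in $T\cap T'$ contributes $1$. A player in $T\triangle T'$ contributes $\mathbb E[e^{\pm\mathrm i\theta s_j}]=\cos\theta=\mathbb E_t[z_j]$. Thus

$$\|g^\theta\|_2^2=\sum_{T,T'}G(T)G(T')(\cos\theta)^{|T\triangle T'|}=\mathbb E_t[g^2].$$

This is a linear combination of $\cos(l\theta)$ for $0\le l\le2h$, so it suffices to check the quadrature on those functions. Their integrals with respect to $t$ are

$$\frac12\int_0^\pi\cos(l\theta)\sin\theta\,d\theta=\begin{cases}1/(1-l^2),&l\text{ even},\\0,&l\text{ odd}.\end{cases}$$

For $1\le n\le h$ we have $2n+l\le4h<N$. Discrete orthogonality therefore gives

$$\frac1N\sum_q\cos(l\theta_q)=\mathbf 1[l=0],\qquad \frac2N\sum_q\cos(2n\theta_q)\cos(l\theta_q)=\mathbf 1[l=2n].$$

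By (4), $\sum_qw_q\cos(l\theta_q)$ equals the required integral. □

### B.2 Fourth Moment of Product Sums

**Proof of Lemma 4.2.** For each player and each class of factors, choose a representative $u+vz_j$ and write $u+ve^{\mathrm i\theta}=be^{\mathrm i\psi}$ with $b\ge0$. Since $u$ and $v$ are real, $u+ve^{\mathrm i\theta s_j}=be^{\mathrm i\psi s_j}$ for both values of $s_j$. Absorbing all scalars into the coefficients puts $g^\theta$ in the form

$$F(s)=\sum_{a=1}^R\beta_a\exp\Big(\mathrm i\sum_{j=1}^d\psi_{aj}s_j\Big),$$

where, for each $j$, the real numbers $\psi_{aj}$ take at most $k$ values.

Set $C(R)=3^{k\ln R}$. We prove $\|F\|_4^2\le C(R)\|F\|_2^2$ for all such sums with complex coefficients, by induction on $d$ and for all $R\ge1$ at once. For $d=0$, the function is constant and $C(R)\ge1$.

For $d\ge1$, let $\psi^*$ be a most frequent value of $\psi_{ad}$. Write $E_a=\exp(\mathrm i\sum_{j<d}\psi_{aj}s_j)$. Then $e^{-\mathrm i\psi^*s_d}F=F_0+s_dF_1$, where

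$$F_0=\sum_a\beta_a\cos(\psi_{ad}-\psi^*)E_a,\qquad F_1=\sum_a\mathrm i\beta_a\sin(\psi_{ad}-\psi^*)E_a.$$

At least $R/k$ terms of $F_1$ vanish, leaving $R'\le(1-1/k)R$. If $R'\ge1$, then $k\ln R'\le k\ln R-1$, so $3C(R')\le C(R)$. If $R'=0$, then $F_1=0$. In both cases, the induction hypothesis yields

$$\|F_0\|_4^2\le C(R)\|F_0\|_2^2,\qquad 3\|F_1\|_4^2\le C(R)\|F_1\|_2^2.$$

The factor $e^{-\mathrm i\psi^*s_d}$ has modulus one. Averaging over $s_d$ gives $\mathbb E_{s_d}|F|^2=|F_0|^2+|F_1|^2$ and

$$\mathbb E_{s_d}|F|^4=(|F_0|^2+|F_1|^2)^2+4\big(\operatorname{Re}(F_0\overline{F_1})\big)^2\le(|F_0|^2+3|F_1|^2)^2.$$

The triangle inequality in $L^2$ now gives

$$\|F\|_4^2\le\|F_0\|_4^2+3\|F_1\|_4^2\le C(R)\big(\|F_0\|_2^2+\|F_1\|_2^2\big)=C(R)\|F\|_2^2.\qquad\square$$

### B.3 Sketch Moments

We use the two-function hypercontractivity theorem (O'Donnell, 2014, Chapters 9–10). Suppose the pairs $(s_j,s_j')$ are independent, each sign is uniform, and $\mathbb E[s_js_j']=\lambda\in[0,1]$. Then all real functions $H,H'$ satisfy

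$$\mathbb E[H(s)H'(s')]\le\|H\|_{1+\lambda}\|H'\|_{1+\lambda}.\tag{6}$$

**Proof of Lemma 4.3.** Write $Z(g)=\sum_p\xi(p)c_p$, where $c_p$ does not depend on the phases. View each phase as the label of an edge in a layered graph.

*Second moment.* Distinct paths have distinct edge sets, so the variables $\xi(p)$ are orthonormal. Each $s(p)$ is uniform. Hence $\mathbb E|Z(g)|^2=\sum_qw_q\|g^{\theta_q}\|_2^2=\|g\|^2$ by Lemma 4.1.

*Averaging the phases.* In $\xi(p)\xi(p')\overline{\xi(o)\xi(o')}$, each phase has an exponent between $-2$ and $2$. The expectation is one if $(p,p')$ and $(o,o')$ use the same multiset of edges, and zero otherwise. Partition the ordered pairs of paths into classes $\mathcal C$ by this multiset.

Let $A(p,p')=|\{b\in[B]:p_b=p_b'\}|$. The class of $(p,p')$ has at most $2^{1+A(p,p')}$ members $(o,o')$. Indeed, $o$ determines $o'$, and its first edge has at most two choices. At each later layer $b$, its next edge is forced unless $p_b=p_b'$, in which case there are at most two choices. By Cauchy–Schwarz within each class,

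$$\mathbb E_\xi|Z(g)|^4=\sum_{\mathcal C}\Big|\sum_{(p,p')\in\mathcal C}c_pc_{p'}\Big|^2\le\sum_{p,p'}2^{1+A(p,p')}|c_p|^2|c_{p'}|^2.\tag{7}$$

*Averaging the groups and signs.* Fix $p,p'$, and put $A=A(p,p')$ and $\lambda=A/B$. With probability $\lambda$, player $j$ is assigned to a group where the paths agree, and then $s(p)_j=s(p')_j$. Otherwise these signs are independent and uniform. This happens independently for different players, so (6) applies to $s(p)$ and $s(p')$.

Let $H_q=|g^{\theta_q}|^2$. By definition, $\|H_q\|_1\le V_q$ and $\|H_q\|_2\le3^BV_q$. Set $\tau=2\lambda/(1+\lambda)\in[0,1]$, so that $1/(1+\lambda)=(1-\tau)+\tau/2$ and $B\tau\le2A$. Hölder's inequality gives

$$\|H_q\|_{1+\lambda}\le\|H_q\|_1^{1-\tau}\|H_q\|_2^{\tau}\le3^{B\tau}V_q\le9^AV_q.$$

Consequently,

$$\mathbb E\big[|c_p|^2|c_{p'}|^2\big]\le m^{-2B}\,w_{p_0}V_{p_0}\,w_{p_0'}V_{p_0'}\,81^A.$$

*Summing over paths.* Two uniform elements of $[m]^B$ agree independently at each position with probability $1/m$. Substituting into (7), and using $m=400B$,

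$$\mathbb E|Z(g)|^4\le2\Big(\sum_qw_qV_q\Big)^2\Big(1+\frac{161}{m}\Big)^B\le2e^{161/400}\Big(\sum_qw_qV_q\Big)^2.$$

Since $161/400<\ln(3/2)$, the constant is below $3$. □

### B.4 Sketch Evaluation

**Proof of Lemma 4.4.** Let $\pi=\prod_{j\in P}(u_j+v_jz_j)$ and $\zeta_q=e^{\mathrm i\theta_q}$. For $b\in[B]$ and $y\in[m]$, define

$$\Lambda_{b,y}(\zeta)=\prod_{j\in P:\,\gamma(j)=b}\big(u_j+v_j\zeta^{s_j^y}\big).$$

Then $\pi^{\theta_q}(s(p))=\prod_b\Lambda_{b,p_b}(\zeta_q)$.

Suppose group $b$ contains $h_b$ players of $P$. Since $u+v\zeta^{-1}=\zeta^{-1}(u\zeta+v)$, the function $\Lambda_{b,y}$ is a known power of $\zeta$ times a product of $h_b$ linear polynomials. Its coefficients cost $O(h_b\log^2h)$ operations. One FFT gives its values at all $\zeta_q$. Over all $b$ and $y$, the cost is $O(mh\log^2h+mBN\log N)$.

Next compute

$$X_1(q,y)=\xi_1(q,y)\Lambda_{1,y}(\zeta_q),\qquad X_b(q,y)=\Lambda_{b,y}(\zeta_q)\sum_{x=1}^m\xi_b(x,y)X_{b-1}(q,x)\quad(b\ge2).$$

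Expanding the recursion shows that

$$Z(\pi)=m^{-B/2}\sum_q\sqrt{w_q}\sum_yX_B(q,y).$$

This stage costs $O(NBm^2)$. Because $N\le8h$ and $m=400B$, the total is $O(hB(B+\log h)^2)$.

With the random choices fixed, the computation is a straight-line program in the variables $u_j,v_j$. Linearity of $Z$ gives $\partial Z(\pi)/\partial u_i=Z(\pi^{-i})$. Reverse-mode differentiation returns all these values with constant overhead. □

### B.5 Variance Estimation

**Proof of Theorem 4.5.** The roots of unity and weights cost $O(N\log N)$ operations. Drawing the sketch costs $O(dm+Nm+Bm^2)$. Since $d\le rh$, these costs and the cost of the Shapley values are dominated by the $r+1$ applications of Lemma 4.4. The extra application is to the empty product $1$.

Let $g_i=\Delta_if-\phi_i(f)$. By (3), the algorithm returns $Y_i=|Z(g_i)|^2$, and $\|g_i\|^2=\sigma_i^2(f)$. The game $g_i$ has at most $r+1$ terms and width $h$. It has $k$ types, because Definition 2.2 already counts the constant factor.

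Lemma 4.2 and the choice of $B$ give $V_q=\|g_i^{\theta_q}\|_2^2$ for every $q$. Lemmas 4.1 and 4.3 then yield

$$\mathbb E[Y_i]=\sigma_i^2(f),\qquad\mathbb E[Y_i^2]\le3\sigma_i^4(f),$$

which proves the variance bound. If $\sigma_i^2(f)=0$, then $Y_i=0$ almost surely.

Otherwise, Chebyshev's inequality shows that a mean of $\lceil12/\varepsilon^2\rceil$ runs has relative error above $\varepsilon$ with probability at most $1/4$. Take the median of $J$ independent means, where $J$ is the least odd integer that is at least $8\ln(d/\delta)$. By Hoeffding's inequality, it fails with probability at most $e^{-J/8}\le\delta/d$. A union bound over players completes the proof. □

**Proof of Theorem 4.6.** Write $g_i=\sum_{a=0}^rg_{i,a}$, where $g_{i,0}=-\phi_i(f)$ and $g_{i,a}=\alpha_a\Delta_i\pi_a$. Since $|\phi_i(f)|\le\|\Delta_if\|\le M_i$, we have $\sum_a\|g_{i,a}\|\le2M_i$.

Each $g_{i,a}$ is a single product, so $|g_{i,a}^\theta(s)|$ does not depend on $s$. Therefore $\|g_i^\theta\|_4\le\sum_a\|g_{i,a}^\theta\|_2$. Minkowski's inequality and Lemma 4.1 give

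$$\sum_qw_q\|g_i^{\theta_q}\|_4^2\le\Big(\sum_a\|g_{i,a}\|\Big)^2\le4M_i^2.$$

Hence $\sum_qw_qV_q\le\sigma_i^2(f)+4\cdot3^{-B}M_i^2\le\sigma_i^2(f)+\eta M_i^2$. By Lemma 4.3, $Y_i$ is unbiased with variance at most $3(\sigma_i^2(f)+\eta M_i^2)^2$. The preceding median-of-means argument and operation count apply. □

## C LIMITS OF COMPUTATION

### C.1 Reading the Centers

The following proof uses the same kind of coupling as Anonymous (2026, Lemma G.1), applied to the description of the model.

**Theorem C.1 (Linear Lower Bound).** *Let $d\ge3$, and let $r$ be even with $2\le r\le2^{d-1}$. Suppose an algorithm returns all Shapley variances within a factor $1\pm\frac12$, with probability at least $2/3$, for every game (2) with $r$ distinct centers. On some such game, it reads at least $r(d-1)/3$ of the entries $\mathbf 1[j\in T_a]$ in expectation.*

*Proof.* Choose $r/2$ distinct subsets $U\subseteq\{2,\dots,d\}$ of even size. Give center $U$ coefficient $1$ and center $U\cup\{1\}$ coefficient $-1$. Set $c=0$, $\rho_1=1-\eta$, and $\rho_j=1/2$ for $j\ge2$. Call this game $f_0$.

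For $a\in[r]$ and $j\ge2$, obtain $f_{a,j}$ by flipping the membership of $j$ in center $a$. The centers remain distinct by parity.

At $\eta=0$, we have $f_0=0$. In $f_{a,j}$ all pairs cancel except one, leaving $\pm z_j/2$ times the kernel factors of the players outside $\{1,j\}$. Since $d\ge3$, the marginal contribution of $j$ is nonconstant and has positive variance. By continuity, some $\eta>0$ satisfies

$$\sigma_j^2(f_{a,j})>3\sigma_j^2(f_0)\qquad\text{for all }a\in[r],\ j\ge2.$$

No output is then valid for both $f_0$ and $f_{a,j}$. Run the algorithm on both with the same randomness. The outputs must differ with probability at least $1/3$, and they agree unless entry $(a,j)$ is read in the run on $f_0$. Summing over entries proves the bound. □

### C.2 High-Precision Computation

The Orthogonal Vectors problem asks whether two sets $X,Y\subseteq\{0,1\}^D$ of size $n$ contain $x\in X$ and $y\in Y$ with $x\cdot y=0$. The *Orthogonal Vectors hypothesis* states that, for every $\beta>0$, there is a constant $c$ for which no randomized $O(n^{2-\beta})$-time algorithm solves the case $D\le c\log n$. The reduction below is unconditional.

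**Theorem C.2 (Reduction from Orthogonal Vectors).** *For every $c$ there is a $C$ with the following property. Suppose an algorithm returns one specified Shapley variance within a factor $1\pm r^{-C}$, with probability at least $2/3$ and in time $T(r)$, for games (2) with $d\le C\log r$. Then Orthogonal Vectors with $D\le c\log n$ has a randomized algorithm with running time $(T(2n)+n)\log^{O(1)}n$. Coefficients $\pm1$ and a common rational $\rho_j\in[1/4,1/2]$ suffice.*

Under the hypothesis, exact computation in time $r^{2-\beta}d^{O(1)}$ is therefore impossible for every $\beta>0$.

*Proof.* Encode each bit of $x\in X$ by $0\mapsto011$ and $1\mapsto000$. Encode each bit of $y\in Y$ by $0\mapsto001$ and $1\mapsto111$. The $r=2n$ codes are distinct, and the codes of $x$ and $y$ agree in exactly $2(D-x\cdot y)$ positions.

Append to each code its complement, and add a player $0$ to every center. This gives $6D+1$ players. Use a common parameter $\rho$, and let $\kappa_x$ be the kernel product for center $x$ over the players other than $0$. Let $f_\pm$ have coefficient $1$ on $X$ and $\pm1$ on $Y$. Then

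$$\Delta_0f_\pm=(1-\rho)\Big(\sum_{x\in X}\kappa_x\pm\sum_{y\in Y}\kappa_y\Big).$$

In $\mathbb E_t[\kappa_x\kappa_y]$, a position and its complementary copy contribute $\rho^2$ if the codes disagree there. If they agree, the contribution is

$$(t+(1-t)\rho^2)(1-t+t\rho^2)=\rho^2\big(1+\mu t(1-t)\big),\qquad \mu=(1/\rho-\rho)^2.$$

By polarization,

$$\frac{\|\Delta_0f_+\|^2-\|\Delta_0f_-\|^2}{4(1-\rho)^2\rho^{6D}}=Q(\mu):=\sum_{x,y}\int_0^1\big(1+\mu t(1-t)\big)^{2(D-x\cdot y)}dt.\tag{8}$$

The polynomial $Q$ has degree at most $K=2D$. Its coefficient of $\mu^K$ is zero if there is no orthogonal pair. Otherwise it is at least $\int_0^1(t(1-t))^Kdt\ge6^{-K}$, by Jensen's inequality.

Compute $\phi_0(f_\pm)$ exactly, which takes time $n\log^{O(1)}n$. Both variances are at most $(1-\rho)^2r^2$, and $\rho^{-6D}\le64^K$. Estimates with relative error $\varepsilon$ thus determine (8) within $\varepsilon r^264^K/2$.

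Do this for $\rho=1/4+l/(4K)$, $l=0,\dots,K$, and call the resulting points $\mu_l$. Since $|d\mu/d\rho|\ge15$ on $[1/4,1/2]$, we have $|\mu_l-\mu_{l'}|\ge3|l-l'|/K$. Lagrange interpolation expresses the coefficient of $\mu^K$ as $\sum_lQ(\mu_l)/\prod_{l'\ne l}(\mu_l-\mu_{l'})$. It amplifies errors by at most

$$\Big(\frac K3\Big)^K\sum_{l=0}^K\frac1{l!\,(K-l)!}=\frac{(2K/3)^K}{K!}\le\Big(\frac{2e}3\Big)^K\le2^K.$$

The final error is below $6^{-K}/2$ whenever $\varepsilon<r^{-2}768^{-K}$. Since $K\le2c\log n$, this holds for $\varepsilon=r^{-C}$ with $C$ depending only on $c$. Comparing the recovered coefficient with $6^{-K}/2$ decides the instance.

There are $2(K+1)$ variance queries. Repeating each $O(\log K)$ times and taking medians makes all of them accurate with probability at least $2/3$. □
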